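# On the computation of KKT points under Abadie's constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential optimality conditions yield convergence to Karush-Kuhn-Tucker (KKT) points under very weak constraint qualifications, but they stop short of Abadie's condition. We study what can be computed under that condition, for nonlinear conic programs whose constraints have locally Lipschitz derivatives. By itself it is not enough: approximating a KKT point is NP-hard with linear constraints and two quadratic ones, even if a feasible point is given and Abadie's condition holds at every feasible point. Suppose, however, that the derivative of the constraints is $L$-Lipschitz and that their violation is at least $\mu/2$ times the squared distance to the feasible set. We give an Augmented Lagrangian method whose feasible limit points are KKT points whenever they satisfy Abadie's condition and $\mu>L$ locally. This threshold is sharp. Under uniform versions of the assumptions and from a feasible start, the worst-case number of first-order evaluations needed to approach a feasible, approximately KKT point is independent of the dimension if $\mu>L$, at most polynomial in it if $\mu=L$, and exponential if $\mu<L$. Under Guignard's condition it is exponential for every value of $\mu/L$.

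**Key words:** Nonlinear conic optimization, Constraint qualifications, Augmented Lagrangian methods, Complexity.

## 1 Introduction

The subject of this paper is the *nonlinear conic programming* problem

$$\text{Minimize}_{x\in\mathbb R^n}\ f(x),\qquad\text{subject to }G(x)\in\mathcal K. \tag{NCP}$$

Here $\mathcal K$ is a nonempty closed convex cone in a finite-dimensional Euclidean space $\mathbb E$, the function $f$ is continuously differentiable, and $G:\mathbb R^n\to\mathbb E$ has a locally Lipschitz derivative. The feasible set $\Omega$ is assumed nonempty.

Local minimizers satisfy the KKT conditions under Abadie's constraint qualification (CQ) [1], and also under Guignard's CQ, the weakest one with this property [14]. Convergence proofs for algorithms have required more, and *sequential optimality conditions* [4] have been the main tool for narrowing the difference. Each such condition has a weakest CQ under which it implies KKT [7]. Andreani, Gómez, Haeser, Mito and Ramos [3] developed this theory for (NCP), applied it to the Augmented Lagrangian method, and obtained the chain

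$$\text{Robinson}\Rightarrow\text{AKKT-regularity}\Rightarrow\text{AGP-regularity}\Rightarrow\text{CAKKT-regularity}\Rightarrow\text{Abadie}.$$

Every member of the chain except the last supports their algorithm. In nonlinear programming, the best possible result for the safeguarded Augmented Lagrangian method was characterized in [5], and convergence under the error bound condition was proved in [6] and extended in [16]. The projected gradient method does reach KKT points under Guignard's CQ, as follows from [21], but it needs exact projections onto $\Omega$, which are global optimization problems.

We ask whether *any* efficient algorithm can take the last step of the chain. The answer depends on the Lipschitz constant $L$ of $DG$ and on a constant $\mu>0$ such that

$$\operatorname{dist}(G(x),\mathcal K)\ge\frac\mu2\operatorname{dist}(x,\Omega)^2 .$$

We prove the following.

1. Abadie's CQ alone does not suffice, unless P = NP (Theorem 6.1).
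2. Abadie's CQ and $\mu>L$, assumed only locally at a feasible limit point, suffice for a modified Augmented Lagrangian method (Theorem 4.1). No necessary optimality condition that passes to limits can give this result (Example 3.1).
3. The threshold is exactly $\mu=L$. With uniform constants, a polynomial rate in Abadie's CQ and a feasible start, a number of first-order evaluations polynomial in $n$ suffices if $\mu\ge L$. For every ratio $\mu/L<1$, exponentially many may be needed (Theorems 5.2 and 6.4).
4. Under Guignard's CQ, exponentially many evaluations may be needed for every ratio $\mu/L$ (Theorem 6.5). The two classical conditions therefore differ computationally.

For comparison, finding a local minimizer of a quadratic program is NP-hard [2], whereas finding a KKT point is CLS-complete [13], and hence not NP-hard unless NP = coNP.

Several of our tools are known. Liao, Ding and Zheng [18] showed that quadratic growth exceeding the weak convexity modulus gives linear convergence of the proximal point method. Lemma 3.1 is a prox-linear version of that fact (see also [12]). Following a tangent step by a restoration is the principle of Inexact Restoration [19]. Strengthened Augmented Lagrangian subproblems were used for complementarity and cardinality constraints in [9]. Hiding information in a spherical cap is a classical lower bound technique (see [20]).

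Section 2 collects background material. Section 3 introduces the growth condition, and Section 4 presents the algorithm. Sections 5 and 6 contain the upper and lower complexity bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $B[x,\delta]$ for a closed ball, $C^\circ$ for the polar of a cone, $\Pi_C$ for the projection onto a closed convex set, and $a_+:=\max\{a,0\}$. The second-order cone is $\mathbb L:=\{(s,y):\|y\|\le s\}$. Set

$$d(x):=\operatorname{dist}(G(x),\mathcal K),\qquad r(x):=\operatorname{dist}(x,\Omega),\qquad d_x(z):=\operatorname{dist}\big(G(x)+DG(x)(z-x),\mathcal K\big).$$

The function $d_x$ is convex. If $DG$ is $L$-Lipschitz on a convex set containing $x$ and $z$, then

$$|d(z)-d_x(z)|\le\tfrac L2\|z-x\|^2. \tag{1}$$

For $\lambda>0$ and $g\in\mathbb R^n$, define the prox-linear step

$$S_\lambda(x,g):=\operatorname*{argmin}_z\Big\{\langle g,z-x\rangle+d_x(z)+\tfrac\lambda2\|z-x\|^2\Big\}. \tag{2}$$

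This strongly convex problem uses one evaluation of $G$ and $DG$, and its solution is continuous in $(\lambda,x,g)$.

### 2.2 Constraint qualifications

For $x\in\Omega$, let $T_\Omega(x)$ be the Bouligand tangent cone, and let

$$T^{\rm lin}(x):=\{h:DG(x)h\in T_{\mathcal K}(G(x))\},\qquad \mathcal M(x):=\{DG(x)^*\Lambda:\Lambda\in\mathcal K^\circ,\ \langle\Lambda,G(x)\rangle=0\}.$$

The point $x$ is a KKT point if $-\nabla f(x)\in\mathcal M(x)$. One always has $\operatorname{cl}\mathcal M(x)=T^{\rm lin}(x)^\circ\subset T_\Omega(x)^\circ$; see [23]. Consequently,

$$\operatorname{dist}(-\nabla f(x),\mathcal M(x))\ge-\langle\nabla f(x),h\rangle\quad\text{for every unit }h\in T_\Omega(x). \tag{3}$$

Moreover, if $t_j\downarrow0$ and $h_j\to h$, then

$$d(x+t_jh_j)=o(t_j)\iff d_x(x+t_jh_j)=o(t_j)\iff h\in T^{\rm lin}(x). \tag{4}$$

As in [3], *Abadie's CQ* means that $T_\Omega(x)=T^{\rm lin}(x)$ and $\mathcal M(x)$ is closed. It implies *Guignard's CQ*, which is $\mathcal M(x)=T_\Omega(x)^\circ$. Robinson's CQ implies the *error bound condition*, that $r\le Cd$ near $x$ for some $C$ [22]. The latter implies Abadie's CQ: equality of the tangent cones follows from (4), and $T_\Omega(x)^\circ\subset\mathcal M(x)$ follows from [15].

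## 3 A growth condition for nonlinear conic programming

**Definition 3.1.** The constraints have *dominant growth* at $\bar x\in\Omega$ if there are $\mu>L\ge0$ and an open ball around $\bar x$ on which $DG$ is $L$-Lipschitz and $2d\ge\mu r^2$.

The error bound condition implies both dominant growth and Abadie's CQ. The next example shows that these two properties together reach beyond the sequential theory.

**Example 3.1.** Consider minimizing $f(x):=x_1-x_2^2+2x_3$ subject to

$$x_3\ge0,\qquad g(x):=x_2^4-x_1^2-2x_2^2x_3\le0,$$

and let $\bar x=0$.

*Abadie's CQ holds and KKT fails.* Every point with $2x_3\ge x_2^2$ is feasible, so $T_\Omega(0)=\{h:h_3\ge0\}=T^{\rm lin}(0)$. The cone $\mathcal M(0)$ is the ray through $(0,0,-1)$, whereas $-\nabla f(0)=(-1,0,-2)$.

*Dominant growth holds.* If $x_3\ge0$ and $g(x)>0$, then $g(x)\le x_2^4$, and increasing $x_3$ by $g(x)/(2x_2^2)\le\sqrt{g(x)}/2$ gives a feasible point. If $x_3<0$, replacing it by zero does not increase $g$. Hence $r\le d+\sqrt d/2$. Since $\|\nabla^2g(0)\|=2$, we may take $L=3$ and $\mu=7$.

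*The origin is a limit of local minimizers.* Let $x\in\Omega$ with $x_1\ge0$. If $x_1\ge x_2^2$, then $f(x)\ge0$. Otherwise $2x_3\ge(x_2^4-x_1^2)/x_2^2\ge x_2^2-x_1$, and again $f(x)\ge0$. Thus $(s^2,s,0)$ is a local minimizer for every $s\ne0$.

The origin therefore satisfies every necessary optimality condition whose set of solutions is closed. By a diagonal argument, this includes the AKKT, TAKKT, AGP and CAKKT conditions of [3].

Dominant growth allows feasibility to be restored by a displacement proportional to $r(y)$, although $r(y)$ itself is unknown.

**Lemma 3.1.** *Let $DG$ be $L$-Lipschitz on a convex set $U$, and let $\lambda\ge L$ be positive.*

*(a) If $B[y,2r(y)]\subset U$, then $y^+:=S_\lambda(y,0)$ satisfies*

$$\|y^+-y\|\le\sqrt2\,r(y),\qquad 2d(y^+)+\lambda r(y^+)^2\le(\lambda+L)r(y)^2. \tag{5}$$

*(b) Suppose also that $2d\ge\mu r^2$ on $U$, with $\mu>L$. Set $q:=\sqrt{(\lambda+L)/(\lambda+\mu)}$ and $\beta:=2/(1-q)$. If $B[y_0,\beta r(y_0)]\subset U$, then the iterates $y_{j+1}:=y_j^+$ stay in this ball and $r(y_j)\le q^jr(y_0)$.*

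*Proof.* Let $p\in\Omega$ be nearest to $y$, and let $m(z):=d_y(z)+\frac\lambda2\|z-y\|^2$. Strong convexity and (1) give

$$m(y^+)+\tfrac\lambda2\|y^+-p\|^2\le m(p)\le\tfrac{\lambda+L}2r(y)^2.$$

This proves the first inequality in (5), so $y^+\in U$. Then $d(y^+)\le m(y^+)$ by (1), which proves the second. In (b), (5) gives $r(y^+)\le qr(y)$. The claim follows by induction, since $\sum_j2q^j=\beta$. ∎

## 4 An Augmented Lagrangian algorithm

We use the Augmented Lagrangian function

$$\mathcal L_\rho(x,\Lambda):=f(x)+\frac\rho2\Big(\big\|\Pi_{\mathcal K^\circ}(G(x)+\Lambda/\rho)\big\|^2-\|\Lambda/\rho\|^2\Big).$$

Given $x$, a triple $\pi=(\lambda,t,s)\in(0,\infty)^3$ and $N\in\mathbb N$, define the *trial point* $Y(x,\pi,N):=y_N$ by

$$y_0:=x+s\big(S_\lambda(x,t\nabla f(x))-x\big),\qquad y_{j+1}:=S_\lambda(y_j,0). \tag{6}$$

---

**Algorithm 1.** Augmented Lagrangian with trial points

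**Inputs:** positive tolerances $\varepsilon_k\to0$; a nonempty compact convex set $\mathcal B\subset\mathcal K^\circ$ and $\widehat\Lambda^0\in\mathcal B$; numbers $\rho_0>0$, $\tau>1$ and $\sigma\in(0,1)$; finite sets $P_0\subset P_1\subset\cdots$ whose union is a dense subset of $(0,\infty)^3$.

For $k=0,1,\dots$:

1. Set $N_k:=\lceil(k+1)\log(2+\rho_k)\rceil$. Find $x^k$ with $\|\nabla_x\mathcal L_{\rho_k}(x^k,\widehat\Lambda^k)\|\le\varepsilon_k$ and
$$\mathcal L_{\rho_k}(x^k,\widehat\Lambda^k)\le\mathcal L_{\rho_k}\big(Y(x^k,\pi,N_k),\widehat\Lambda^k\big)+\varepsilon_k\quad\text{for all }\pi\in P_k. \tag{7}$$
2. Set $\Lambda^k:=\Pi_{\mathcal K^\circ}(\rho_kG(x^k)+\widehat\Lambda^k)$ and $V^k:=(\widehat\Lambda^k-\Lambda^k)/\rho_k$. Choose $\widehat\Lambda^{k+1}\in\mathcal B$.
3. If $k=0$ or $\|V^k\|\le\sigma\|V^{k-1}\|$, set $\rho_{k+1}:=\rho_k$. Otherwise take $\rho_{k+1}\ge\tau\rho_k$.

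---

This is [3, Algorithm 1] with the additional requirement (7), so the convergence results of [3] remain valid. It uses neither $L$ nor $\mu$. If $f$ is bounded below, Step 1 can be completed in finite time: run a descent method until the gradient is small, and restart it from any trial point that violates (7). Each restart lowers $\mathcal L_{\rho_k}$ by more than $\varepsilon_k$.

**Theorem 4.1.** *Let $\bar x$ be a feasible limit point of a sequence generated by Algorithm 1. If Abadie's CQ and dominant growth hold at $\bar x$, then $\bar x$ is a KKT point.*

*Proof.* We work along a subsequence converging to $\bar x$ and consider two cases.

**1. The sequence $\{\rho_k\}$ is bounded.** Then $V^k\to0$ and $\{\Lambda^k\}$ is bounded. By Moreau's decomposition, $G(x^k)+V^k$ belongs to $\mathcal K$ and is orthogonal to $\Lambda^k$. Since $\nabla f(x^k)+DG(x^k)^*\Lambda^k\to0$, every limit point of $\{\Lambda^k\}$ is a Lagrange multiplier at $\bar x$.

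**2. The sequence $\{\rho_k\}$ tends to infinity.** Let $U$, $L$ and $\mu$ be the ball and constants of Definition 3.1, and let $M$ be a Lipschitz constant of $f$ on $U$. Fix $\lambda>L$, let $\beta$ be as in Lemma 3.1, and put $g:=\nabla f(\bar x)$.

Suppose that $\bar x$ is not a KKT point. By Abadie's CQ, $-g\notin T_\Omega(\bar x)^\circ$. So there are $c>0$ and points $z_j\to\bar x$ in $\Omega\setminus\{\bar x\}$ with $\langle g,z_j-\bar x\rangle\le-c\|z_j-\bar x\|$. Put $t_j:=2\lambda\|z_j-\bar x\|/c$ and write $S_\lambda(\bar x,t_jg)=\bar x+t_jh_j$. Comparing with $z_j$ in (2) and using (1), we obtain for large $j$

$$\langle g,h_j\rangle+\frac{d_{\bar x}(\bar x+t_jh_j)}{t_j^2}+\frac\lambda2\|h_j\|^2\le\frac{t_j\langle g,z_j-\bar x\rangle+\lambda\|z_j-\bar x\|^2}{t_j^2}\le-\frac{c^2}{4\lambda}.$$

Thus $\{h_j\}$ is bounded and $d_{\bar x}(\bar x+t_jh_j)=O(t_j^2)$. By (4) and Abadie's CQ, a subsequence of $\{h_j\}$ converges to some $h\in T_\Omega(\bar x)$. Fix $j$ such that

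$$\langle g,h_j\rangle+M\beta\|h_j-h\|<0.$$

There are $s_i\downarrow0$ with $r(\bar x+s_ih)=o(s_i)$, and hence $r(\bar x+s_ih_j)\le s_i\|h_j-h\|+o(s_i)$. For large $i$, the point $y_0:=\bar x+s_ih_j$ therefore satisfies, for some $\gamma>0$,

$$f(y_0)+M\beta r(y_0)<f(\bar x)-\gamma,\qquad B[y_0,\beta r(y_0)]\subset U. \tag{8}$$

This is the point $y_0$ of (6) for $x=\bar x$ and $\pi=(\lambda,t_j,s_i/t_j)$. Both $y_0$ and $\beta$ depend continuously on $(x,\pi)$, and $U$ is open. So there is a fixed $\pi\in\bigcup_kP_k$, with first entry larger than $L$, for which (8) holds at $x=x^k$ for all large $k$ in the subsequence.

Let $y^k:=Y(x^k,\pi,N_k)$. By Lemma 3.1 and (8), $f(y^k)\le f(\bar x)-\gamma$ and $d(y^k)=O(q^{N_k})$ for a fixed $q<1$. The choice of $N_k$ gives $\rho_kd(y^k)\to0$. Hence

$$\mathcal L_{\rho_k}(y^k,\widehat\Lambda^k)\le f(y^k)+\|\widehat\Lambda^k\|d(y^k)+\tfrac{\rho_k}2d(y^k)^2\le f(\bar x)-\gamma+o(1).$$

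On the other hand, $\mathcal L_{\rho_k}(x^k,\widehat\Lambda^k)\ge f(x^k)-\|\widehat\Lambda^k\|^2/(2\rho_k)\to f(\bar x)$. This contradicts (7). ∎

## 5 Evaluation complexity

Limit theorems do not distinguish efficient methods from exhaustive search, so we now count evaluations. An algorithm knows $\mathcal K$, a feasible point $x^0$ and the constants below. One *evaluation* returns $f$, $\nabla f$, $G$ and $DG$ at a point.

The residuals of sequential optimality conditions can be small far from every KKT point. We use a target that demands exact feasibility and complementarity at a nearby point, in the spirit of near-stationarity in weakly convex optimization [11].

**Definition 5.1.** A point $x$ is an *$\varepsilon$-solution* if there is $z\in\Omega$ with $\|x-z\|\le\varepsilon$ and $\operatorname{dist}(-\nabla f(z),\mathcal M(z))\le\varepsilon$.

Multiplying $G$ by a positive number preserves $\Omega$ and $\mu/L$, so we normalize $L=1$. Our assumptions are:

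- **(H1)** $\|\nabla f\|\le1$, $\nabla f$ is 1-Lipschitz, and $f(x^0)-\inf_\Omega f\le1$.
- **(H2)** $DG$ is 1-Lipschitz, and $2d(x)\ge\mu r(x)^2$ whenever $r(x)\le1$.
- **(H3)** Abadie's CQ holds on $\Omega$ *with rate $(c,\alpha)$*. This means that it holds at every $p\in\Omega$ and that, for every $p\in\Omega$ and $a\in(0,1]$, there is $T\in[ca^\alpha,a]$ such that
$$\|y-p\|\le T\ \text{ and }\ d(y)\le T^2\quad\Longrightarrow\quad r(y)\le aT. \tag{9}$$

The rate specifies a scale at which the equality of the two tangent cones can be observed. For compact semialgebraic problems one always exists.

**Proposition 5.1.** *If $G$ and $\mathcal K$ are semialgebraic, $\Omega$ is compact, and Abadie's CQ holds on $\Omega$, then (H3) holds for some $c>0$ and $\alpha\ge1$.*

*Proof.* We use standard facts on semialgebraic functions [10]. Fix $a$ and $\bar x\in\Omega$. For $h\in T_\Omega(\bar x)$, the semialgebraic function $r(\bar x+th)/t$ has a limit as $t\downarrow0$, which must be zero.

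For all small $T$, the inequalities $\|y-\bar x\|\le2T$ and $d(y)\le T^2$ imply $r(y)\le aT$. Otherwise there are counterexamples with $T_j\downarrow0$ and $(y_j-\bar x)/T_j\to h$. Then $h\in T_\Omega(\bar x)$ by (4) and Abadie's CQ, so $r(y_j)=o(T_j)$, a contradiction. Such a $T$ satisfies (9) for all feasible $p\in B[\bar x,T]$.

By compactness, $\inf_{p\in\Omega}\sup\{T\in(0,a]:(9)\text{ holds}\}$ is positive. It is a nondecreasing semialgebraic function of $a$, so it exceeds some $ca^\alpha$ on $(0,1]$. ∎

**Theorem 5.2.** *Fix $\mu,c>0$ and $\alpha\ge1$. There is a deterministic algorithm that, for every problem with $n\ge2$ satisfying (H1)–(H3) and every $\varepsilon\in(0,1/2]$, finds an $\varepsilon$-solution within the following number of evaluations:*

*(a) $O(\varepsilon^{-2\alpha-2}\log^2(1/\varepsilon))$ if $\mu>1$;*

*(b) $O(n^3(n/\varepsilon)^{2\alpha+2}\log^2(n/\varepsilon))$ if $\mu=1$;*

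*(c) $e^{O(n)}\varepsilon^{-2\alpha-2}\log^2(1/\varepsilon)$ if $\mu<1$.*

*The implied constants depend only on $\mu$, $c$ and $\alpha$.*

The three cases differ only in how feasibility is restored.

**Lemma 5.3.** *Assume (H2) and $n\ge2$. There are $\beta\ge2$ and a deterministic procedure that, given $y$ with $r(y)\le1/\beta$ and $\nu\in(0,1/2]$, returns $y'$ with*

$$r(y')\le\nu,\qquad\|y'-y\|\le\beta r(y),$$

*using at most $E\log(1/\nu)$ evaluations. With constants depending only on $\mu$, one can take $\beta,E=O(1)$ if $\mu>1$; $\beta=O(n^2)$ and $E=O(n^3)$ if $\mu=1$; and $\beta=O(1)$ and $E=e^{O(n)}$ if $\mu<1$.*

*Proof.* For $\mu>1$, use Lemma 3.1(b) with $\lambda=1$, and increase its $\beta$ by one so that $r\le1$ on the ball involved.

Let $\mu\le1$. Write $z^+:=S_1(z,0)$ and $R(z):=\sqrt{2d(z)/\mu}$, so that $r(z)\le R(z)$ whenever $r(z)\le1$. Start from $y_0:=y^+$. By (5), $R(y_0)\le\sqrt{2/\mu}\,r(y)$.

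In round $j$, with $R:=R(y_j)$, we generate finitely many candidates and let $y_{j+1}$ be one with the least $d$. We show below that they lie in $B[y_j,AR]$ and that $R(y_{j+1})\le qR$, for constants $A\ge1$ and $q<1$. Put

$$\beta:=1+\sqrt2+A\sqrt{2/\mu}\,/(1-q).$$

By induction, every generated point lies within $(\beta-1)r(y)$ of $y$. It therefore has $r\le1$, so (H2) applies to it. Moreover $r(y_j)\le q^j$. It remains to describe a round.

*Case $\mu<1$.* Take a $\delta R$-net of $B[y_j,R]$ with at most $(3/\delta)^n$ points, where $\delta:=\sqrt{\mu/8}$. The candidates are the points $z^+$, with $z$ in the net. Each such $z$ has $r(z)\le2R$, so $A=4$ works by (5). Some $z$ has $r(z)\le\delta R$, and then $d(z^+)\le\delta^2R^2$. Thus $q=1/2$ works.

*Case $\mu=1$.* From each of the $2n$ points $z_0=y_j\pm Re_l/\sqrt n$, where $e_l$ is a coordinate vector, generate candidates $z_{i+1}:=z_i^+$ for $0\le i<2n$. By (5) and (H2), the numbers $r_i:=r(z_i)$ are nonincreasing. Since $r_0\le2R$, each step has length at most $3R$, and $A=7n$ works. Also, by (5),

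$$2d(z_{i+1})\le r_0^2+(r_i^2-r_{i+1}^2),\qquad\text{so}\qquad\min_i2d(z_{i+1})\le\Big(1+\frac1{2n}\Big)r_0^2.$$

Let $p\in\Omega$ be nearest to $y_j$ and let $\bar r:=\|p-y_j\|\le R$. Some coordinate of $p-y_j$ has modulus at least $\bar r/\sqrt n$. For the corresponding starting point,

$$r_0^2\le\bar r^2-2\bar rR/n+R^2/n\le(1-1/n)R^2,$$

where the last inequality follows from convexity in $\bar r\in[0,R]$. Thus $q^2=1-1/(2n)$ works, and a round costs $O(n^2)$ evaluations. ∎

*Proof of Theorem 5.2.* Take $\beta$ and $E$ from Lemma 5.3, and set

$$a:=\frac{\varepsilon^2}{400\beta},\qquad\nu:=\frac{ca^{\alpha+1}}{10},\qquad\mathcal T:=\{2^{-i}:i\in\mathbb N\}\cap\Big[\frac{ca^\alpha}{10},\frac a5\Big].$$

Note that $\nu\le at$ for every $t\in\mathcal T$. Starting at $x^0$, the algorithm maintains a point $x$ with $r(x)\le\nu$. With $g:=\nabla f(x)$, it computes $y_t:=S_1(x,tg)$ for each $t\in\mathcal T$ and restores it to $y_t'$ by Lemma 5.3. If $f(y_t')\le f(x)-\nu$ for some $t$, it moves to that point. Otherwise it returns $x$.

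*The restorations are well defined.* Let $h:=y_t-x$. By (1) and (2),

$$t\langle g,h\rangle+d_x(y_t)+\tfrac12\|h\|^2\le t\langle g,z-x\rangle+\|z-x\|^2\quad\text{for all }z\in\Omega. \tag{10}$$

Let $p\in\Omega$ be nearest to $x$. Taking $z=p$ gives $d_x(y_t)+\frac12\|h\|^2\le2t^2+t\|h\|$. Hence

$$\|h\|\le4t,\qquad d(y_t)\le6t^2,\qquad\|y_t-p\|\le5t\le1/\beta. \tag{11}$$

*The cost is as stated.* Since $f(x)\ge\inf_\Omega f-\nu$, there are at most $1+1/\nu$ moves. The total cost is $O(E\nu^{-1}\log^2(1/\nu))$, which gives (a)–(c).

*The output is an $\varepsilon$-solution.* At termination, take $T$ from (H3) for $p$ and $a$, and choose $t\in\mathcal T\cap[T/10,T/5]$. By (9) and (11), $r(y_t)\le10at$. Therefore

$$-at\le f(y_t')-f(x)\le\langle g,h\rangle+8t^2+10\beta at,$$

and so $\langle g,h\rangle\ge-12\beta at$. By (10),

$$\langle g,z-x\rangle+\|z-x\|^2/t\ge-12\beta at\quad\text{for all }z\in\Omega. \tag{12}$$

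Let $z$ minimize $\langle g,z-x\rangle+2\|z-x\|^2/t$ over $\Omega$. Comparison with $p$ shows that the minimum is at most $3at$. Together with (12), this gives $\|z-x\|\le4\sqrt{\beta a}\,t=\varepsilon t/5$. By the optimality of $z$ and Abadie's CQ,

$$-g-4(z-x)/t\in T_\Omega(z)^\circ=\mathcal M(z).$$

Hence $\operatorname{dist}(-\nabla f(z),\mathcal M(z))\le(1+4/t)\|z-x\|\le\varepsilon$. ∎

## 6 Sharpness of the assumptions

We show that the growth condition cannot be dropped, that its constant cannot be lowered, and that Abadie's CQ cannot be replaced by Guignard's.

### 6.1 Abadie's condition alone

**Theorem 6.1.** *Consider problems with rational data, a linear objective, linear constraints and two quadratic constraints, for which $\Omega$ is compact, $0\in\Omega$, and Abadie's CQ holds at every feasible point. Unless P = NP, no polynomial-time algorithm finds, for every such problem, a point within distance $1/3$ of a KKT point.*

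*Proof.* Given a 0–1 matrix $A$ with $m$ columns, it is NP-complete to decide whether $\mathcal V:=\{v\in\{0,1\}^m:Av=\mathbf 1\}$ is nonempty (Exact Cover [17]). Consider minimizing $-t$ over $(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$ subject to

$$0\le t\le1,\quad0\le y\le s\mathbf 1,\quad Ay=s\mathbf 1,\quad s=t^2,\quad\langle y,s\mathbf 1-y\rangle\le0.$$

Suppose $\mathcal V\ne\emptyset$. Then $\Omega=\{(t,t^2,t^2v):t\in[0,1],\ v\in\mathcal V\}$. The cones $\mathcal M(x)$ are polyhedral, hence closed.

At the origin, the linearized constraints force $\dot t\ge0$, $\dot s=0$ and $\dot y=0$. This ray is tangent to $\Omega$. At a point $(t,s,sv)$ with $t>0$, the last constraint linearizes to

$$\sum_{v_i=0}\dot y_i+\sum_{v_i=1}(\dot s-\dot y_i)\le0.$$

The linearized bounds make every term nonnegative. So $\dot y=\dot sv$ and $\dot s=2t\dot t$, with $\dot t\le0$ if $t=1$. These directions are tangent as well, and Abadie's CQ holds on $\Omega$.

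By (3), no point with $t<1$ is a KKT point. The KKT points are thus the minimizers $(1,1,v)$, and rounding any point within distance $1/3$ of one yields $v\in\mathcal V$. To decide Exact Cover, run the supposed algorithm up to its time bound, round its output, and check the result. ∎

### 6.2 The threshold $\mu=L$

The remaining constructions use two lemmas. The variable $x$ has a block $y\in\mathbb R^m$, with $m=n-2$.

**Lemma 6.2.** *Consider problems indexed by unit vectors $v\in\mathbb R^m$, with common $f$, $\mathcal K$ and $x^0$, and let $\eta\in(0,1/2]$. Suppose that every $x$ with $|\langle v,y\rangle|\le\eta\|y\|$ fails to be an $\varepsilon$-solution of problem $v$, and that $G_v$ and $DG_v$ agree at such $x$ with a fixed mapping $G_*$ and its derivative. If a randomized algorithm uses at most $N$ evaluations and finds an $\varepsilon$-solution with probability at least $1/2$ for every $v$, then $N+1\ge\frac14e^{m\eta^2/2}$.*

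*Proof.* Fix the random choices and run the algorithm on $G_*$, stopping it before any evaluation beyond the $N$-th. Its queries and its output, if any, form at most $N+1$ points independent of $v$. For uniformly distributed $v$, each violates $|\langle v,y\rangle|\le\eta\|y\|$ with probability at most $2e^{-m\eta^2/2}$ [8, Lemma 2.2]. If none does, the run on $G_v$ is identical and fails. Averaging over the random choices gives the claim. ∎

**Lemma 6.3.** *Let $H:=\{x:G_0(x)\in\mathcal K_0\}$ and $e(x):=\operatorname{dist}(G_0(x),\mathcal K_0)$. For a scalar function $g$ and $W\ge1$, let $G:=(WG_0,g)$ and $\mathcal K:=\mathcal K_0\times\mathbb R_-$. Suppose that $r^2\le Ag_+$ on $H$, and that for every $x$ with $r(x)\le1$ there is $x'\in H$ with*

$$e(x)\le C,\qquad\|x-x'\|\le Ce(x),\qquad|g(x)-g(x')|\le Ce(x). \tag{13}$$

*Then, for each $\eta>0$, there is $W$ depending only on $A,C,\eta$ such that $r(x)^2\le(1+\eta)^2Ad(x)$ whenever $r(x)\le1$.*

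*Proof.* By (13),

$$r(x)^2\le(1+\eta)r(x')^2+(1+1/\eta)C^2e(x)^2\le(1+\eta)Ag_+(x)+C'e(x),$$

where $C'$ depends only on $A,C,\eta$. Now use $g_+\le d$ and $e\le d/W$. ∎

**Theorem 6.4.** *For every $\mu\in(0,1)$ there are $c,\varepsilon,\gamma>0$ with the following property. For every $n\ge3$, any randomized algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ on each problem satisfying (H1)–(H3), with rate $(c,3)$, needs at least $\frac14e^{\gamma(n-2)}-1$ evaluations in the worst case.*

*Proof.* Write $x=(t,s,y)$ and $w=(s,y)$. Let $\eta,b\in(0,1/8]$, to be chosen below. Take $f(x):=-t$ and $x^0:=0$. In the notation of Lemma 6.3, let

$$G_0(x):=\big(s-bt^2,\ t,\ 1-t,\ (3s,y)\big),\qquad\mathcal K_0:=\{0\}\times\mathbb R_+^2\times\mathbb L,$$

$$g(x):=\|w\|^2-2\big(|\langle v,y\rangle|-\eta\|w\|\big)_+^2.$$

Thus $H=\{0\le t\le1,\ s=bt^2,\ \|y\|\le3s\}$, and (H1) holds.

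*Smoothness.* The function $g$ is $C^1$, with $\nabla g=0$ at $w=0$, and its gradient is locally Lipschitz elsewhere. Where the bracket is negative, its Hessian in $w$ is $2I$. Where the bracket is positive, put $u:=\operatorname{sign}\langle v,y\rangle\,(0,v)$ and $\hat w:=w/\|w\|$. The Hessian there is

$$2I-4(u-\eta\hat w)(u-\eta\hat w)^T+4\eta\big(\langle u,\hat w\rangle-\eta\big)(I-\hat w\hat w^T).$$

Since $\|2I-4uu^T\|=2$, the gradient $\nabla g$ is $(2+16\eta)$-Lipschitz.

*Growth on $H$.* Set

$$\bar c:=\eta+1/\sqrt2,\qquad\kappa:=\bar c/\sqrt{1-\bar c^2}\in(1,2),$$

and note that $\kappa\to1$ as $\eta\to0$. Write $y=\xi v+y_\perp$ with $y_\perp\perp v$, and let $\varrho^2:=s^2+\|y_\perp\|^2$. By symmetry, assume $\xi\ge0$. Then $g\le0$ if and only if $\xi\ge\bar c\|w\|$, that is, $\xi\ge\kappa\varrho$.

Let $x\in H$ be infeasible, so that $s>0$ and $\xi<\bar c\|w\|$. Then $\sqrt2(\xi-\eta\|w\|)_+\le\xi/\bar c$, and therefore

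$$g(x)\ge\varrho^2-\xi^2/\kappa^2. \tag{14}$$

If $\xi\ge\kappa s$, shortening $y_\perp$ to length $(\xi^2/\kappa^2-s^2)^{1/2}$ gives a feasible point at squared distance at most $\varrho^2-\xi^2/\kappa^2$. If $\xi<\kappa s$, replacing $y$ by $\kappa sv$ gives one at squared distance at most $\|y_\perp\|^2+\kappa^2s^2-\xi^2$. In both cases, (14) yields

$$r(x)^2\le\kappa^2g(x). \tag{15}$$

We also need a linear estimate. For fixed $s$, the function $F(y):=\kappa\varrho-\xi$ is convex and $F(3sv)\le-s$. By (14), $F(y)\le2g(x)/s$. Moving from $y$ toward $3sv$ by the fraction $F(y)/(F(y)+s)$ reaches a feasible point. Hence

$$r(x)\le\min\{6s,\ 12g(x)/s\}. \tag{16}$$

*Verification of (H2).* Let $r(x)\le1$, so that $|t|\le2$ and $\|w\|\le5$. Let $t'$ be the projection of $t$ onto $[0,1]$, let $s':=bt'^2$, and let $y'$ be the projection of $y$ onto $B[0,3s']$. Then $x'\in H$ and

$$|t-t'|\le e(x),\qquad|s-s'|\le4e(x),\qquad\|y-y'\|\le14e(x).$$

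Since $G_0$ and $g$ have absolute Lipschitz constants on this region, (13) holds with an absolute $C$.

Take $W$ from Lemma 6.3 with $A=\kappa^2$, and then set $b:=\eta/W$. The derivative $DG$ is now $(2+18\eta)$-Lipschitz. After dividing $G$ by this number, we get

$$2d(x)\ge\frac{r(x)^2}{(1+9\eta)(1+\eta)^2\kappa^2}\quad\text{whenever }r(x)\le1.$$

Fix $\eta$, depending only on $\mu$, small enough that this gives (H2).

*Verification of (H3).* By (13) and (16), there is $C_1\ge1$ depending only on $\mu$ such that

$$r(x)\le C_1\big(d(x)+\min\{t'^2,\ d(x)/t'^2\}\big)\quad\text{whenever }r(x)\le1, \tag{17}$$

where the minimum is zero if $t'=0$. So the error bound condition, and hence Abadie's CQ, holds at feasible points with $t>0$. At the origin, $T^{\rm lin}(0)$ is the ray through $(1,0,0)$, which is tangent to the feasible curve $(t,bt^2,2bt^2v)$. The cone $\mathcal M(0)=\mathbb R_-\times\mathbb R^{m+1}$ is closed. Thus Abadie's CQ holds there too.

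Given $a\in(0,1]$ and $p\in\Omega$ with first coordinate $t_p$, put $\theta:=a/(5C_1)$. Consider any $x$ with $\|x-p\|\le T$ and $d(x)\le T^2$, where $T$ is chosen as follows.

- If $t_p\le\theta$, take $T:=\theta$. Then $t'\le2\theta$, and (17) gives $r(x)\le5C_1T^2=aT$.
- If $t_p>\theta$, take $T:=\theta^3$. Then $t'\ge\theta/2$, and (17) gives $r(x)\le5C_1T^2/\theta^2=aT$.

Hence (H3) holds with $\alpha=3$ and $c:=(5C_1)^{-3}$.

*Location of the solutions.* The feasible set is invariant under $(t,w)\mapsto(\lambda t,\lambda^2w)$ for $\lambda>0$, as long as $\lambda t\le1$. At a feasible point with $0<t<1$, the direction $(1,2w/t)$ is therefore tangent, and its norm is at most 2. At the origin, $(1,0,0)$ is tangent. By (3), $\operatorname{dist}(-\nabla f,\mathcal M)\ge1/2$ at all feasible points with $t<1$.

Set $\varepsilon:=b/4$. An $\varepsilon$-solution $x$ lies within $b/4$ of a feasible point $(1,\bar w)$. Here $\|\bar w\|\ge b$ and $|\langle v,\bar y\rangle|\ge\bar c\|\bar w\|$, so

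$$|\langle v,y\rangle|\ge\tfrac45\big(\bar c-\tfrac14\big)\|w\|>\eta\|y\|.$$

Wherever $|\langle v,y\rangle|\le\eta\|y\|$, the value and gradient of $g$ are those of $\|w\|^2$. Lemma 6.2 now applies, with $\gamma:=\eta^2/2$. ∎

### 6.3 Guignard's condition

In the next construction the feasible set is a truncated cone, so the difficulty does not come from a small hidden scale.

**Theorem 6.5.** *For every $\mu>0$ there is $\varepsilon>0$ with the following property. Consider the problems with $n\ge3$ variables that satisfy (H1), (H2), Guignard's CQ at $x^0$, and Robinson's CQ at every other feasible point. Any randomized algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ on each of them needs at least $\frac14e^{(n-2)/32}-1$ evaluations in the worst case.*

*Proof.* Write $x=(t,s,y)$, $e_1:=(1,0,0)$, $u:=(0,1,v)/\sqrt2$ and $\omega(x):=\langle u,x\rangle/\|x\|$. Put $\omega_0:=\sqrt{0.9}$. Fix smooth functions $\varphi,\psi:[-1,1]\to[0,1]$ such that:

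- $\varphi=1$ on $[-1,0.8]$, $\varphi\ge1/2$ on $[-1,\omega_0]$, and $\varphi(\omega)=5(1-\omega^2)$ on $[\omega_0,1]$;
- $\psi=0$ on $[-1,-1/2]$, and $\psi=1$ on $[-1/4,1]$.

For small $\theta\in(0,1]$, define

$$Q(x):=\|x\|^2\varphi(\omega(x))\,\psi(s/\|x\|),\qquad g(x):=\theta Q(x)-t\|x\|,\qquad f(x):=\frac t2-\frac{\theta s}{16},$$

with $Q(0):=0$. Let $x^0:=0$, $G_0(x):=(t,(1,x))$ and $\mathcal K_0:=\mathbb R_+\times\mathbb L$. Then $H=\{t\ge0,\ \|x\|\le1\}$, and (H1) holds.

*Verification of (H2).* The functions $Q$ and $t\|x\|$ are positively homogeneous of degree two, and their Hessians off the origin are bounded by an absolute constant. Hence $\nabla g$ is $L_0$-Lipschitz for an absolute $L_0$. For small $\theta$, we also have $\partial_tg(x)\le-\|x\|/2$.

Let $x\in H$ be infeasible. Increasing $t$ by at most $2g(x)/\|x\|$ reaches the closed cone $\{t\ge0,\ g\le0\}$. A nearest point of this cone has norm at most $\|x\|$, so it is feasible. Since $g(x)\le\theta\|x\|^2$, we obtain $r(x)^2\le4\theta g(x)$.

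Condition (13) holds with an absolute $C$: replace $t$ by $t_+$ and project onto the unit ball. Lemma 6.3 with $\eta=1$ then gives $r^2\le16\theta d$ wherever $r\le1$. As $G_0$ is affine, $DG$ is $L_0$-Lipschitz for every $W$. Dividing $G$ by $L_0$ gives (H2) once $\theta\le1/(8L_0\mu)$.

*Constraint qualifications.* At a feasible $x\ne0$, the direction $e_1-2x$ strictly increases $t$ if $t=0$ and strictly decreases $\|x\|$ if $\|x\|=1$. If $g(x)=0$, homogeneity gives $\langle\nabla g(x),e_1-2x\rangle=\partial_tg(x)<0$. So Robinson's CQ holds.

The cone $T_\Omega(0)$ contains $e_1$, $u$, and a neighborhood of $-u$ in the hyperplane $\{t=0\}$. Its convex hull is therefore $\{t\ge0\}$, and $T_\Omega(0)^\circ=\mathbb R_-e_1=\mathcal M(0)$. So Guignard's CQ holds at the origin.

*Location of the solutions.* Let $x\ne0$ be feasible, with $\omega(x)<\omega_0$. Either $s\le-\|x\|/4$, or $Q(x)\ge\|x\|^2/2$ and hence $t\ge\theta\|x\|/2$. In both cases $f(x)\ge\theta\|x\|/64$. So $f$ has slope at most $-\theta/64$ in the feasible direction $-x/\|x\|$.

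Now let $x$ be feasible with $\|x\|<1$, and suppose that $x=0$ or $\omega(x)\ge\omega_0$. On the convex cone $\{\omega\ge\omega_0\}$ we have $s\ge0$, so $Q(x)=5(\|x\|^2-\langle u,x\rangle^2)$. Moving along $u$ keeps $Q$ and $t$ fixed and increases $\|x\|$. Thus $u$ is a feasible direction, and $\langle\nabla f,u\rangle\le-\theta/64$.

Set $\varepsilon:=\theta/100$. By (3), every $\varepsilon$-solution lies within $0.01$ of a unit vector with $\omega\ge\omega_0$, so it has $\omega>0.8$. In contrast, $x\ne0$ and $|\langle v,y\rangle|\le\|y\|/4$ imply $\omega(x)\le\sqrt{17/32}<0.8$. At such points, and at the origin, $g$ and $\nabla g$ are unchanged if $\varphi$ is replaced by 1. Lemma 6.2 with $\eta=1/4$ completes the proof. ∎

Table 6.1 summarizes the bounds.

| | $\mu<L$ | $\mu=L$ | $\mu>L$ |
|---|---|---|---|
| Abadie's CQ with a rate | $e^{\Theta(n)}$ | at most polynomial in $n$ | independent of $n$ |
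| Guignard's CQ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |

*Table 6.1: Worst-case number of first-order evaluations under (H1) and (H2), for fixed small $\varepsilon$. The lower bound in the first row is for rates $(c,3)$ with small $c$.*

## 7 Final remarks

Abadie's CQ guarantees that multipliers exist at a minimizer, but it does not by itself make KKT points efficiently computable. With a polynomial rate, it gives a polynomial evaluation bound once the constraint violation grows at least as fast as the worst-case error of its own linearization, and no smaller growth constant suffices. Part of the tractable region lies outside the reach of sequential optimality conditions. Algorithm 1 reaches it by comparing its iterates with points at a distance that does not tend to zero.

Theorems 6.4 and 6.5 concern first-order evaluations, and their constraints have only one Lipschitz derivative. Theorem 6.1 covers explicit quadratic data, but it does not locate a threshold. We do not know whether NP-hardness for quadratic data holds for every ratio $\mu/L<1$. We have not tested Algorithm 1 numerically.

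## References

[1] Abadie J (1967) On the Kuhn-Tucker theorem. Abadie J, ed., *Nonlinear Programming* (North-Holland).

[2] Ahmadi AA, Zhang J (2022) On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming* 195:783–792.

[3] Andreani R, Gómez W, Haeser G, Mito LM, Ramos A (2022) On optimality conditions for nonlinear conic programming. *Mathematics of Operations Research* 47(3):2160–2185.

[4] Andreani R, Haeser G, Martínez JM (2011) On sequential optimality conditions for smooth constrained optimization. *Optimization* 60:627–641.

[5] Andreani R, Haeser G, Mito LM, Ramos A, Secchin LD (2022) On the best achievable quality of limit points of augmented Lagrangian schemes. *Numerical Algorithms* 90:851–877.

[6] Andreani R, Haeser G, Prado RW, Secchin LD (2025, revised 2026) Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. *Optimization Online*.

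[7] Andreani R, Martínez JM, Ramos A, Silva PJS (2018) Strict constraint qualifications and sequential optimality conditions for constrained optimization. *Mathematics of Operations Research* 43(3):693–717.

[8] Ball K (1997) An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1–58 (Cambridge University Press).

[9] Birgin EG, Martínez JM (2026) Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404.

[10] Bochnak J, Coste M, Roy MF (1998) *Real Algebraic Geometry* (Springer).

[11] Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29(1):207–239.

[12] Drusvyatskiy D, Lewis AS (2018) Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research* 43(3):919–948.

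[13] Fearnley J, Goldberg PW, Hollender A, Savani R (2023) The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738.

[14] Gould FJ, Tolle JW (1971) A necessary and sufficient qualification for constrained optimization. *SIAM Journal on Applied Mathematics* 20(2):164–172.

[15] Henrion R, Jourani A, Outrata J (2002) On the calmness of a class of multifunctions. *SIAM Journal on Optimization* 13(2):603–618.

[16] Kanzow C, Krüger J (2026) Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567.

[17] Karp RM (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations*, 85–103 (Plenum).

[18] Liao FY, Ding L, Zheng Y (2023) Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775.

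[19] Martínez JM, Pilotta EA (2000) Inexact restoration algorithms for constrained optimization. *Journal of Optimization Theory and Applications* 104:135–163.

[20] Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

[21] Olikier G, Waldspurger I (2024) Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.

[22] Robinson SM (1976) Stability theory for systems of inequalities, part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis* 13:497–513.

[23] Rockafellar RT, Wets RJB (2009) *Variational Analysis* (Springer).
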